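# Regularizer or Learning Principle? The Exact Regret of Offline Policy Learning with Regularized Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for off-policy learning (OPL) combine a regularization of the importance weights with a learning principle that penalizes the resulting estimator. Upper bounds and experiments test the two together, so it has remained unclear which one matters. We separate them exactly. For each regularizer, we construct one pessimistic principle that is optimal, in the limit of large policy classes, among all principles that read the same statistics. Its regret is the value of a convex program. Two opposite conclusions follow. For guarantees that depend only on coverage, no regularizer improves on plain importance weighting, even by a constant factor. For guarantees that adapt to the rewards, no penalty improves on an unpenalized linear combination of the statistics. With heavy-tailed weights and rare rewards, regularizers differ polynomially in sample complexity, and no learning principle closes the gap.

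## 1 Introduction

Off-policy learning seeks a good policy from interactions logged by another one. Its basic tool is inverse propensity scoring (IPS), which multiplies each reward by an importance weight (IW). Large weights make IPS unreliable, and two remedies are common. One regularizes the weights [Bottou et al., 2013; Metelli et al., 2021; Aouali et al., 2023; Gabbianelli et al., 2024]. The other adds a pessimistic penalty to the objective [Swaminathan and Joachims, 2015; London and Sandler, 2019].

Aouali et al. [2024] observed that new regularizers usually come with new penalties, so the source of a reported gain cannot be identified. They compared four regularizers under one PAC-Bayesian principle and found them to perform alike once tuned. However, a common principle may suit one regularizer better than another. Settling the question requires giving each regularizer its *best* principle, and hence a lower bound over all principles. To our knowledge, no such bound was available.

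We prove one, with the exact constant, in the regime where the log-size of the policy class is proportional to the sample size. A single pessimistic principle attains it for all comparators at once (Theorem 2). The answer to the question then depends on the guarantee sought.

- For guarantees in terms of coverage, **only the principle matters**. Plain IPS with the right penalty is exactly optimal (Corollary 3).
- For guarantees in terms of reward-weighted coverage, **only the statistics matter**. Every attainable guarantee is attained by an unpenalized linear combination of them, and we characterize these guarantees (Theorem 4).
- Suppose rewards occur at rate $\theta$ and the weights have only $p<2$ moments. On deterministic policies, the sample complexity of clipping scales as $\theta^{-1}$. That of exponential smoothing is nearly $\theta^{-p/(p-1)}$ under its best principle (Theorem 5).

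Section 2 fixes the setting. Section 3 reviews learning principles and defines the class we optimize over. Section 4 gives the main result, and Section 5 uses it to compare regularizers and principles. Proofs are in Appendix B.

## 2 Background

### 2.1 Offline Contextual Bandits

In each of $n$ independent rounds, a context $x_i\sim\nu$ is drawn, an action $a_i\sim\pi_0(\cdot|x_i)$ is chosen from a finite set, and a reward $r_i\in\mathcal R$ is observed. Here $\mathcal R\subseteq[0,1]$ is compact and contains $0$. Rewards are negated costs, so the value $V(\pi)$, the mean reward of $\pi$, is the negated risk. A *problem* consists of $\nu$, $\pi_0$, the reward distributions, and a finite class $\Pi$ of policies absolutely continuous with respect to $\pi_0$.

Let $w_\pi=\pi(a|x)/\pi_0(a|x)$. We write $P_\pi$ for the law of $(w_\pi,r)$ in one round, $\hat P_\pi$ for its empirical version, and $Pf$ for the mean of $f$ under $P$. Thus $P_\pi(w)=1$ and $V(\pi)=P_\pi(wr)$.

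A law $P$ is *simple* if it has finite support, rational masses and $P(w)=1$. The set of laws with the same two marginals as $P$ is denoted $\Gamma(P)$.

### 2.2 Regularized Importance Weighting

A regularized estimator averages $\hat w r$ in place of $wr$. Aouali et al. [2024] study

$$
\texttt{Clip}:\ \frac{\pi}{\max(\pi_0,\tau)},\qquad
\texttt{ES}:\ \frac{\pi}{\pi_0^{\alpha}},\qquad
\texttt{IX}:\ \frac{\pi}{\pi_0+\gamma},\qquad
\texttt{Har}:\ \frac{w}{(1-\zeta)w+\zeta},
$$

with hyperparameters in $[0,1]$. Each family contains IPS. For $\zeta>0$, `Har` is a multiple of $w/(1+\lambda w)$ with $\lambda=(1-\zeta)/\zeta$. The other three are linear in $\pi$, and are multiples of $w$ under uniform logging. On deterministic policies, whose weights lie in $\{0\}\cup[1,\infty)$, they equal $\min(w,1/\tau)$, $w^\alpha$ and $w/(1+\gamma w)$, with $0^\alpha=0$.

More generally, we call any continuous map $\Phi:[0,\infty)\times\mathcal R\to\mathbb R^k$ a vector of *statistics*. The main example is $\Phi=(\hat wr,\hat w^2r^2)$.

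## 3 Pessimistic Learning Principles

**Penalties That Ignore the Rewards.** London and Sandler [2019] penalize a distance to the logging policy, and Wang et al. [2024] a sum of weights over actions. The rewards enter through the estimator alone.

**Penalties That Use Empirical Moments.** Swaminathan and Joachims [2015] penalize the sample variance. Aouali et al. [2023, 2024] combine a divergence from a prior, a bias term and two second moments. The rewards enter through $(\hat wr,\hat w^2r^2)$.

**Implicit Pessimism.** Gabbianelli et al. [2024] showed that `IX` needs no penalty. Sakhi et al. [2024] maximize the average of $\lambda^{-1}\log(1+\lambda wr)$. With probability $1-\delta$, their regret against $\pi_*$ is at most

$$
P_{\pi_*}\Big(\frac{\lambda w^2r^2}{1+\lambda wr}\Big)+\frac{2\log(2|\Pi|/\delta)}{\lambda n}.\tag{1}
$$

Ryu et al. [2025] give a sufficient condition on a score function for guarantees of this order.

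**Our Approach.** We fix the information that a principle uses and place no restriction on how it is processed.

**Definition.** A *$\Phi$-principle* is any rule that outputs a policy in $\Pi$, or a mixture of them, given $n$, $\Pi$, $\pi_0$, the rewards $r_1,\dots,r_n$, and the following *row* for each $\pi\in\Pi$:

- **(a)** the law of $w_\pi$ and the unordered list of its $n$ logged values;
- **(b)** for each round $i$, the unordered list of pairs $(\pi(a|x_i),\pi_0(a|x_i))$ over all actions $a$;
- **(c)** the averages $\hat P_\pi\Phi$, each reported with an error of at most $(\log n)/n$.

On finite classes, this covers all the objectives above, as well as self-normalization. The tolerance in (c) is far below the sampling noise. It prevents the digits of one real number from encoding the whole sample.

For a principle $A$ with output $\hat\pi$, define

$$
\operatorname{Reg}_n(A;P,\beta)=\sup\ \mathbb E\big[V(\pi_*)-V(\hat\pi)\big].
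$$

The supremum is over all problems with $\log|\Pi|\le\beta n$, all $\pi_*\in\Pi$ with $P_{\pi_*}=P$, and all admissible errors in (c). As in (1), nothing is assumed about the other policies.

## 4 Theoretical Analysis

### 4.1 A Generalization Bound

A *certificate* $\xi$ consists of $\lambda>0$, $h\in\mathbb R^k$, measurable functions $f_1,u$ of $w$, and continuous functions $f_2,v$ of $r$, such that

$$
f:=h\cdot\Phi+f_1(w)+f_2(r)\quad\text{satisfies}\quad e^{f}\le1+\lambda wr+u(w)+v(r)\tag{2}
$$

everywhere. When $f$ and $u$ are $P$-integrable, its value is

$$
J_\xi(P,\beta)=\frac{P(f-u-v)-\beta}{\lambda}.
$$

**Theorem 1.** Let $\xi$ be a certificate.

1. Fix a prior $\mathbb P$ on $\Pi$ and $\delta\in(0,1)$. With probability at least $1-2\delta$, every distribution $\mathbb Q$ on $\Pi$ satisfies
$$
\lambda\,\mathbb E_{\mathbb Q}V(\pi)\ge\mathbb E_{\mathbb Q}\big[\hat P_\pi(f-v)-P_\pi u\big]-\frac{D_{\rm KL}(\mathbb Q\|\mathbb P)+\log\frac1\delta}{n}-\|v\|_\infty\sqrt{\frac{2\log\frac1\delta}{n}}.
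$$
2. A maximizer $\hat\pi$ of $\hat P_\pi f-P_\pi u$ satisfies $\mathbb E V(\hat\pi)\ge J_\xi\big(P_{\pi_*},\frac{\log|\Pi|}{n}\big)$ for every $\pi_*\in\Pi$ at which the right side is defined.

The bound consists of a linear combination of the statistics, a penalty that ignores the rewards, and terms common to all policies. The main result shows that no other form is needed.

### 4.2 The Best Learning Principle

For finitely supported $P$ and $\beta>0$, let

$$
\rho_\Phi(P,\beta)=P(wr)-\min\Big\{P'(wr):\ P',P''\in\Gamma(P),\ \ P''\Phi=P\Phi,\ \ D_{\rm KL}(P''\|P')\le\beta\Big\}.\tag{3}
$$

Here $P'$ is the true law of a competing policy, and $P''$ is the empirical law that it displays by chance.

**Theorem 2.** For every $\Phi$ there is a $\Phi$-principle $A_\Phi$, which maximizes the bounds of Theorem 1, with the following property. For every simple law $P$, every $\beta>0$ and every $\Phi$-principle $A$,

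$$
\liminf_{n\to\infty}\operatorname{Reg}_n(A;P,\beta)\ \ge\ \rho_\Phi(P,\beta)\ =\ \lim_{n\to\infty}\operatorname{Reg}_n(A_\Phi;P,\beta).
$$

The lower bound already holds on problems with uniform logging. Moreover, for every finitely supported $P$,

$$
\rho_\Phi(P,\beta)=P(wr)-\sup_\xi J_\xi(P,\beta).\tag{4}
$$

The right side of (4) bounds $\limsup_n\operatorname{Reg}_n(A_\Phi;P,\beta)$ for every law $P$ under which $\max_r\|\Phi(w,r)\|$ is integrable.

The principle $A_\Phi$ does not depend on $P$. In this limit, there is no trade-off between well-covered and poorly covered comparators, and neither greedy nor optimistic selection beats pessimism at any simple law. The function $\rho_\Phi$ therefore measures the quality of a regularizer without reference to a penalty.

### 4.3 Sketch of Proof for the Main Result

For the lower bound, we hide the comparator among $e^{\beta n}$ policies of law $P'$. Each displays an empirical law near $P''$ with probability about $e^{-nD_{\rm KL}(P''\|P')}$, so many of them do. We choose this empirical law to reproduce the comparator's own sampling fluctuations. These policies then have the same row as the comparator, and no principle can tell them apart.

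The two marginal constraints in (3) have different causes. All policies share the same rewards, and a principle can see the weights of each policy.

For the upper bound, convex duality turns (3) into (4). A union bound over a countable dense family of certificates then gives $A_\Phi$.

## 5 Comparing Regularizers and Learning Principles

### 5.1 Guarantees That Depend on Coverage Only

Bounds in terms of concentrability, or of moments of the weights, ignore how the rewards are coupled with the weights. They must therefore hold on all of $\Gamma(P)$. Write $\rho_{\rm IPS}$ for $\rho_\Phi$ with the single statistic $wr$.

**Corollary 3.** For every $\Phi$, every simple law $P$ and every $\beta>0$,

$$
\sup_{Q\in\Gamma(P)}\rho_{\rm IPS}(Q,\beta)\ \le\ \sup_{Q\in\Gamma(P)}\rho_\Phi(Q,\beta).
$$

Both suprema are unchanged when restricted to simple laws.

For such guarantees, no regularizer and no number of empirical moments improves the limiting regret of suitably penalized IPS.

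### 5.2 Guarantees That Adapt to the Rewards

The bound (1) charges nothing for large weights on unrewarded actions. For guarantees with this property, the conclusion is reversed.

**Theorem 4.** Let $\lambda>0$. Suppose that $\Phi$ and a measurable function $\psi:[0,\infty)\times\mathcal R\to[0,\infty)$ vanish whenever $wr=0$. The following are equivalent.

1. Some $\Phi$-principle $A$ satisfies $\limsup_n\operatorname{Reg}_n(A;P,\beta)\le P\psi+\beta/\lambda$ for all simple $P$ and all $\beta>0$.
2. Some linear combination $g=h\cdot\Phi$ satisfies, everywhere,
$$
wr-\psi(w,r)\ \le\ g(w,r)\ \le\ \lambda^{-1}\log(1+\lambda wr).\tag{5}
$$

In that case, the unpenalized maximizer of $\hat P_\pi g$ has expected regret at most $P_{\pi_*}\psi+\log|\Pi|/(\lambda n)$, in every problem and for every $n$.

Logarithmic minorants were known to be sufficient. Theorem 4 shows that they are necessary, whatever the penalty. If $\Phi$ is a single regularized estimator, then $g$ is a multiple of it. **Any penalty that ignores the rewards can then be deleted without weakening such a guarantee.**

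As an application, take $\mathcal R=[0,1]$ and $\Phi=(\hat wr,\hat w^2r^2)$, where $\hat w$ is any continuous function of $w$ vanishing at $0$. Then no $\Phi$-principle matches (1), even up to constants. Indeed, take $\psi=C\min(wr,\lambda w^2r^2)$ in (5), divide by $r$ and let $r\to0$. This gives $h_1\hat w=w$, so $g=wr+c(wr)^2$ for some $c$. As $wr\to\infty$, the left inequality forces $c\ge0$ and the right one forces $c<0$.

### 5.3 Comparing Regularizers Under Their Best Principles

Let rewards be binary, $p\in(1,2]$, $q=p/(p-1)$ and $\theta\in(0,1]$. Define

$$
\mathcal P(p,\theta)=\{P:\ P(w)=1,\ \ P(w^p)\le5,\ \ P(r=1\mid w)\le\theta\}.
$$

Take $\Phi=(\hat wr,\hat w^2r^2)$. The *sample complexity* of a regularizer is the infimum of $1/\beta$ for which some fixed hyperparameter and some $\Phi$-principle achieve $\limsup_n\operatorname{Reg}_n\le\varepsilon\theta$ throughout $\mathcal P(p,\theta)$. It counts samples per unit of $\log|\Pi|$.

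**Theorem 5.** Let $1<p<2$ and $\varepsilon\le\varepsilon_p$. Up to constant factors, the sample complexity is $\varepsilon^{-q}$ times the entry below. All constants, including $\varepsilon_p$ and $C$, depend only on $p$.

| Regularizer | Deterministic classes | All classes |
|---|---|---|
| None (IPS) | $\theta^{-q}$ | $\theta^{-q}$ |
| `ES` | between $\theta^{-q+C\varepsilon}$ and $\theta^{-q}$ | $\theta^{-q}$ |
| `Clip`, `IX` | $\theta^{-1}$ | $\theta^{-q}$ |
| `Har` | $\theta^{-1}$ | $\theta^{-1}$ |

For $p=2$, every entry is $\theta^{-1}$. In both cases, no choice of $\Phi$ improves on $\theta^{-1}$.

On these classes, the regularizer changes the order of the sample complexity only when the weights can have infinite variance *and* the rewards are rare. For $p=3/2$, the comparison is $\theta^{-1}$ against $\theta^{-3}$. This is consistent with the small differences that Aouali et al. [2024] found on ten-class image benchmarks, and it suggests that click data could behave differently.

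## 6 Conclusion

Each set of statistics has a best learning principle, that principle is pessimistic, and its regret is given by (3). This separates the contribution of a regularizer from that of its penalty.

The results have three limitations. First, the lower bounds concern $\Phi$-principles. They do not cover learners that fit a reward model or compare the weights of different policies round by round. Second, they are limits as $n$ and $\log|\Pi|$ grow proportionally, and exactness is proved at simple laws. They constrain finite-sample guarantees such as (1), but do not describe a fixed small class. Third, $A_\Phi$ uses the law of each policy's weights, which requires the context distribution, and we make no claim about its computational cost. The upper bounds in Theorems 4 and 5 use only logged data.

## A Extended Related Work

**Off-Policy Evaluation.** The exponential-moment argument behind Theorem 1 follows Catoni [2012] and Sakhi et al. [2024], whose logarithmic smoothing is equality in (2) with $u=v=0$. Karampatziakis et al. [2020] optimize over relative-entropy balls under the constraint $P(w)=1$. Metelli et al. [2021] prove that IPS concentrates poorly for a fixed policy, which does not address what a penalty can repair.

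**Off-Policy Learning.** Rates with exponent $1-1/p$ are known for heavy-tailed weighted rewards [Behnamnia et al., 2025]. The contribution of Theorem 5 lies in its lower bounds over all principles. Xiao et al. [2021] rule out instance optimality for a fixed set of arms. Theorem 2 is compatible with this because it fixes the comparator and takes the worst case over its competitors.

**Large Deviations.** Van Parys et al. [2021] and Sutter et al. [2024] show that optimizing over a large-deviation ball is the least conservative method among those with a prescribed probability of disappointment. These are the closest precedents for Theorem 2. They impose pessimism as a constraint, whereas we derive it from regret. Our program with two fixed marginals, and the use of many random competitors, follow ideas from mismatched decoding [Merhav et al., 1994].

## B Missing Proofs

### B.1 Proof of Theorem 1

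By (2), $u\ge-1-\lambda w-\|v\|_\infty$, so $P_\pi u\in(-\infty,\infty]$. The mean $\bar v$ of $v(r)$ does not depend on $\pi$. Put

$$
Z_\pi=\hat P_\pi f-P_\pi u-\bar v-\lambda V(\pi).
$$

By (2), independence and $1+y\le e^y$, we have $\mathbb Ee^{nZ_\pi}\le1$. Markov's inequality and the Donsker–Varadhan formula give, with probability $1-\delta$ and for all $\mathbb Q$,

$$
n\,\mathbb E_{\mathbb Q}Z_\pi\le D_{\rm KL}(\mathbb Q\|\mathbb P)+\log(1/\delta).
$$

Hoeffding's inequality gives $\bar v\le\hat P_\pi v+\|v\|_\infty\sqrt{2\log(1/\delta)/n}$ with probability $1-\delta$, on an event common to all policies. This proves part 1.

For part 2, Jensen's inequality gives $\mathbb E\max_\pi Z_\pi\le\log|\Pi|/n$. By the definition of $\hat\pi$,

$$
\lambda V(\hat\pi)\ge\hat P_{\pi_*}f-P_{\pi_*}u-\bar v-\max_\pi Z_\pi .
$$

Taking expectations concludes. ∎

The errors allowed in (c) change the objective by $O(\log n/n)$, so they change part 2 by $o(1)$.

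### B.2 Policies with Identical Rows

The next lemma includes an auxiliary function $t$ of the context, which is used in B.6.

**Lemma 6.** Let $P,P',P''$ be laws of $(t,w,r)$ on a finite set, with a common $(t,w)$-marginal and a common $(t,r)$-marginal. Assume $P\ll P'$, $P''\Phi=P\Phi$ and $D_{\rm KL}(P''\|P')<\beta$.

Suppose that for every $N$ there is a pair $(\Pi,\pi_0)$ with $|\Pi|=N$ such that, for each $\pi_*\in\Pi$, some context and reward distributions have these properties:

- the lists in (b) are the same for all policies and are determined by $t$;
- $(t,w_{\pi_*},r)$ has law $P$;
- given this triple, the other $N-1$ weights are i.i.d. with law $P'(\cdot\mid t,r)$.

Then, for $N=\lfloor e^{\beta n}\rfloor$, every $\Phi$-principle has regret at least $P(wr)-P'(wr)-o(1)$ on one of these problems.

*Proof.* Replace $P''$ by $(1-\epsilon)P''+\epsilon P$ with $\epsilon$ small. The hypotheses persist by convexity, and now $P\ll P''$.

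For each $t$, the matrix $n(P''-P)(t,\cdot,\cdot)$ has zero row and column sums. Consider all matrices with zero row and column sums whose entries lie between the floors and ceilings of its entries. They form a nonempty polytope, whose vertices are integral by total unimodularity. Choose a vertex for each $t$, call the resulting array $\Delta_n$, and set

$$
T_n=\hat P_{\pi_*}+\Delta_n/n,
$$

where empirical laws now include $t$.

The array $T_n$ vanishes outside the support of $P''$ and converges to $P''$ in probability. With probability tending to one, it is therefore a possible empirical law of $n$ points. Its $(t,w)$- and $(t,r)$-marginals equal those of $\hat P_{\pi_*}$, and $T_n\Phi-\hat P_{\pi_*}\Phi=O(1/n)$. For every policy with empirical law $T_n$, report the averages of $\pi_*$, which is admissible for large $n$. Report all other averages exactly. Each policy with empirical law $T_n$ then has the same row as $\pi_*$.

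Condition on the $n$ triples of $\pi_*$. The other policies are independent. By the method of types [Csiszár and Körner, 2011, Lemma 2.6], each has empirical law $T_n$ with probability at least

$$
(n+1)^{-S}\exp\Big(-n\sum_{t,w,r}T_n(t,w,r)\log\frac{T_n(w\mid t,r)}{P'(w\mid t,r)}\Big),
$$

where $S$ is the size of the product alphabet. The sum converges in probability to $D_{\rm KL}(P''\|P')<\beta$. Hence the number $L$ of rows equal to that of $\pi_*$ tends to infinity in probability.

Now draw $\pi_*$ uniformly from $\Pi$. Equivalently, generate the rewards and the $N$ rows first, and assign the rows to policies by an independent uniform permutation. Given the unassigned data and the principle's input, $\pi_*$ is uniform among $L$ policies. The expected mass that the principle places on $\pi_*$ is thus at most $\mathbb E[1/L]\to0$. Every other policy has value $P'(wr)$, which proves the claim. ∎

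### B.3 Proof of Theorem 2

**Lower bound.** Take an optimal pair in (3) and mix both laws with a small multiple of $P$. By joint convexity, the divergence becomes strictly less than $\beta$, and $P\ll P'$. Since $\Gamma(P)$ is a rational polytope, we may then move $P'$ to a nearby rational point with the same support. These steps change $P'(wr)$ arbitrarily little.

Let $K$ be a common denominator of the masses of $P$ and $P'$. List their atoms, with multiplicity, as $(w_a,r_a)_{a\le K}$ and $(w'_a,r_a)_{a\le K}$. The vector $w'$ is a rearrangement of $w$, and both sum to $K$.

Let logging be uniform on $K$ actions, and let action $a$ pay $r_a$. A context is a list $(x_1,\dots,x_N)$ of rearrangements of $w$, and policy $j$ plays $a$ with probability $x_{j,a}/K$. To draw a context, start from $w$ for $\pi_*$ and from $w'$ for each other policy. Then shuffle each vector, independently and uniformly, within the groups of actions with equal reward. Lemma 6 applies with $t$ constant.

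**Duality.** Let $U$ be the minimum in (3). We work on the finite grid $\mathcal W\times\mathcal R_0$ formed by the supports of the two marginals, where

$$
D_{\rm KL}(P''\|P')=\sup_F\ \{P''F-P'(e^F-1)\}.\tag{6}
$$

For a certificate and a feasible pair, (2) and (6) give

$$
Pf=P''f\le\beta+\lambda P'(wr)+P(u+v).
$$

Hence $J_\xi\le U$.

Conversely, $(P,P)$ satisfies the divergence constraint strictly. Lagrange duality gives

$$
U=\sup_{\lambda>0}\ \lambda^{-1}\min\big\{\lambda P'(wr)+D_{\rm KL}(P''\|P')-\beta\big\},
$$

where the minimum is subject to the linear constraints only. A zero multiplier is recovered as $\lambda\to\infty$.

Insert (6). The resulting expression is affine in $(P',P'')$, which ranges over a compact convex set, and is concave in $F$. By the minimax theorem, the minimum equals

$$
\sup_F\Big\{\min_{P''}P''F+\min_{P'}P'(1+\lambda wr-e^F)\Big\}-\beta .
$$

By linear programming duality, the first inner minimum equals $Pf$ for some $f=h\cdot\Phi+f_1+f_2\le F$. Replacing $F$ by $f$ does not decrease the second. By duality again, the second then equals $-P(u+v)$ for some $u,v$ satisfying (2) on the grid.

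It remains to extend these functions. Extend $f_2$ continuously to $\mathcal R$. Replace $v(r)$ by $\max_{w\in\mathcal W}\{e^f-1-\lambda wr-u\}$, which is continuous and no larger on $\mathcal R_0$. For $w\notin\mathcal W$, set $f_1(w)=0$ and $u(w)=\max_r\{e^f-1-\lambda wr-v\}$. The result is a certificate whose value is at least as large. This proves (4).

**Upper bound.** Given $\omega=(\lambda,h,f_2,v)$, define

$$
G(w,s)=\max_r\big\{e^{s+h\cdot\Phi(w,r)+f_2(r)}-1-\lambda wr-v(r)\big\},\qquad H(w)=\max_r|h\cdot\Phi(w,r)+f_2(r)|.
$$

The function $s\mapsto s-G(w,s)$ is strictly concave. It increases for $s<-H(w)$ and decreases for $s>H(w)$. Let $f_1(w)$ be its maximizer, which is continuous in $w$, and let $u(w)=G(w,f_1(w))$.

This certificate has $|f_1|\le H$, and it maximizes $f_1-u$ pointwise among certificates with the given $\omega$. Shifting $s$ shows that a change in $\omega$ changes $f_1-u$ by at most

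$$
\max_r|\Delta h\cdot\Phi(w,r)|+\|\Delta f_2\|_\infty+|\Delta\lambda|\,w+\|\Delta v\|_\infty .
$$

Also, $f_1-u=0$ at $\omega=0$. Under the integrability assumption, the certificate therefore has a well-defined value that is continuous in $\omega$. A fixed dense sequence $\omega_1,\omega_2,\dots$ thus gives certificates $\xi_j$ with $\sup_jJ_{\xi_j}=\sup_\xi J_\xi$ for all such $P$ and all $\beta$.

Define $A_\Phi$ as follows. For each $\pi$ and each $j\le n$, compute the lower bound on $V(\pi)$ from Theorem 1, using $\xi_j$, the uniform prior and $\delta=n^{-2}$. Subtract $\|h\|_1\log n/(\lambda n)$ to allow for reporting errors. Output the policy with the largest bound.

With probability at least $1-2/n$, all these bounds are valid, so $V(\hat\pi)$ is at least each bound computed for $\pi_*$. For fixed $j$, that bound is at least a quantity that depends on the data only through $\hat P_{\pi_*}$ and converges in probability to $J_{\xi_j}(P,\beta)$. The convergence is thus uniform over problems. Since values lie in $[0,1]$,

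$$
\limsup_n\operatorname{Reg}_n(A_\Phi;P,\beta)\le P(wr)-J_{\xi_j}(P,\beta).
$$

Optimizing over $j$ completes the proof. ∎

### B.4 Proof of Corollary 3

By (4), $\rho_\Phi(\cdot,\beta)$ is concave on $\Gamma(P)$. It is therefore continuous on the relative interior, where simple laws are dense. Its value at a boundary point is at most its limit along a segment from the interior. Consequently,

$$
\text{an affine upper bound on }\rho_\Phi(\cdot,\beta)\text{ at the simple laws of }\Gamma(P)\text{ holds on all of }\Gamma(P).\tag{7}
$$

This proves the last sentence of the corollary.

Now let $(P',P'')$ be optimal for $\rho_{\rm IPS}(Q,\beta)$. Then $P''(wr)=Q(wr)$, and the same pair is feasible for $\rho_\Phi(P'',\beta)$. Hence

$$
\rho_{\rm IPS}(Q,\beta)=P''(wr)-P'(wr)\le\rho_\Phi(P'',\beta),
$$

and $P''\in\Gamma(P)$. ∎

### B.5 Proof of Theorem 4

If (5) holds, then $f=\lambda g$ with $u=v=0$ is a certificate. Part 2 of Theorem 1 gives both the finite-sample claim and statement 1.

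Conversely, assume statement 1. Fix a finite set $E$ of points with $wr>0$. Let $m,m''$ be nonnegative measures on $E$ with $m\Phi=m''\Phi$, and put $m'=m''/(1+\lambda wr)$.

Choose a simple law $B$ on $\{wr=0\}$ that charges $(0,0)$, and also $(w,0)$ and $(0,r)$ for every $(w,r)\in E$. To obtain $B(w)=1$, give these points small rational masses and put the remaining mass at a suitable point $(w_1,0)$. Define

$$
Tm=\sum_{(w,r)\in E}m(w,r)\big(\delta_{(w,r)}-\delta_{(w,0)}-\delta_{(0,r)}+\delta_{(0,0)}\big).
$$

For small $\epsilon>0$, the laws $P=B+\epsilon Tm$, $P'=B+\epsilon Tm'$ and $P''=B+\epsilon Tm''$ lie in $\Gamma(B)$, and $P''\Phi=P\Phi$.

Write the divergence as the sum of $P''\log(P''/P')-P''+P'$ over all points. The atoms of $B$ contribute $O(\epsilon^2)$, so

$$
D_{\rm KL}(P''\|P')=\epsilon\big[m''\log(1+\lambda wr)-\lambda m'(wr)\big]+O(\epsilon^2).
$$

Take $\beta=D_{\rm KL}(P''\|P')+\epsilon^2$. By Theorem 2 and (7),

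$$
P(wr)-P'(wr)\le\rho_\Phi(P,\beta)\le P\psi+\beta/\lambda .
$$

Dividing by $\epsilon$ and letting $\epsilon\to0$ gives

$$
m(wr-\psi)\le\lambda^{-1}m''\log(1+\lambda wr).
$$

This holds whenever $m\Phi=m''\Phi$. By Farkas' lemma, (5) has a solution $h$ on $E$.

We may assume that the coordinates of $\Phi$ are linearly independent. They are then independent on some finite set $E_0$, and the solutions on $E_0$ form a compact set. The finite intersection property gives one $h$ valid at all points with $wr>0$. Where $wr=0$, all terms in (5) vanish. ∎

### B.6 Proof of Theorem 5

**Upper bounds.** We apply part 2 of Theorem 1 with $u=v=0$. We use $y-y^2/2\le\log(1+y)$ for $y\ge0$, and $\min(w,\lambda w^2)\le\lambda^{p-1}w^p$.

- Suppose $w/(1+\lambda w)\le\hat w\le\min(w,1/\lambda)$. Take $f=y-y^2/2$ with $y=\lambda\hat wr$. Then $wr-f/\lambda\le\frac32\min(w,\lambda w^2)r$, so the regret is at most $8\theta\lambda^{p-1}+\beta/\lambda$. Choosing $\lambda^{p-1}=\varepsilon/16$ gives sample complexity $O(\theta^{-1}\varepsilon^{-q})$. This covers rescaled `Har`, and `Clip` and `IX` on deterministic classes.
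- For IPS, take $f=\lambda wr-\lambda w+\log(1+\lambda w)$. This is a certificate because $y-\log(1+y)$ is increasing. The regret is at most $5\lambda^{p-1}+\beta/\lambda$, which gives $O((\varepsilon\theta)^{-q})$.
- For IPS with $p=2$, take $f=\lambda wr-(\lambda wr)^2/2$. The regret is at most $3\theta\lambda+\beta/\lambda$, which gives $O(\theta^{-1}\varepsilon^{-2})$.

Every family contains IPS, so the last two bounds apply to all of them.

**A family of deterministic problems.** A context consists of a segment $t$, drawn with probability $\nu_t$, and $N$ independent uniform elements of $\{1,\dots,K_t\}$, where $K_t\ge2$. Policy $j$ plays the $j$-th element, and logging is uniform on these $K_t$ actions.

Each segment has three parameters $\theta_t,\theta_t',\theta_t''$. The action of $\pi_*$ has mean reward $\theta_t$, and every other action has mean $(K_t\theta'_t-\theta_t)/(K_t-1)$. This defines $P$. Under the law $P'$ of any other policy, $w$ and $r$ are independent given $t$, and $r$ has mean $\theta'_t$. Define $P''$ like $P$, with $\theta''_t$ in place of $\theta_t$.

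In each choice below, all these means lie in $[0,1]$ and $P\ll P'$. Any unused probability goes to a segment with two actions and zero rewards. The structural assumptions of Lemma 6 then hold. With $d_t=\nu_t(\theta_t-\theta''_t)$,

$$
P(w^p)=\sum_t\nu_tK_t^{p-1},\qquad (P-P'')(w^sr)=\sum_td_tK_t^{s-1},\qquad (P-P')(wr)=\sum_t\nu_t(\theta_t-\theta'_t).
$$

We call the last quantity the *gap*. Bounding each Bernoulli divergence by the $\chi^2$ divergence gives

$$
D_{\rm KL}(P''\|P')\le\sum_{t:\,\theta''_t\ne\theta'_t}\frac{\nu_t(\theta''_t-\theta'_t)^2}{(K_t-1)\,\theta'_t(1-\theta'_t)}.\tag{8}
$$

**Arbitrary statistics.** Use one segment with $\nu_t=4\varepsilon$, $K_t=\lfloor(4\varepsilon)^{-1/(p-1)}\rfloor$, $\theta_t=\theta''_t=\theta$ and $\theta'_t=\theta/2$. Then $P''=P\in\mathcal P(p,\theta)$, the gap is $2\varepsilon\theta$, and (8) is $O(\theta\varepsilon^q)$. By Lemma 6, regret at most $\varepsilon\theta$ requires $1/\beta=\Omega(\theta^{-1}\varepsilon^{-q})$, for every $\Phi$.

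**`ES` and IPS on deterministic classes, $p<2$.** The statistics are $w^\alpha r$ and $w^{2\alpha}r$. Let $s\in\{\alpha,2\alpha\}$ be the exponent closer to $1$, and let $\eta=|1-s|$. Suppose that regret at most $\varepsilon\theta$ is achieved at $\beta$.

We use three *light* segments $t=1,2,3$ with

$$
K_t=2^t,\qquad \nu_t=\tfrac14,\qquad \theta'_t=\theta''_t=\theta/2,\qquad \theta_t=\theta/2+4d_t .
$$

If $|d_t|\le\theta/16$, all their mean rewards lie in $[\theta/4,3\theta/4]$.

*Step 1: $\eta$ is small.* Use the light segments alone, and define $d_t$ by the polynomial identity

$$
\sum_{t=1}^3d_tz^t=\pm\frac{\theta}{48}\,z\,(z-2^{\alpha-1})(z-2^{2\alpha-1}).
$$

Then $|d_t|\le\theta/16$, both statistics match, $P''=P'$, and $P\in\mathcal P(p,\theta)$. With the appropriate sign, the gap is

$$
\frac{\theta}{48}\,|1-2^{\alpha-1}|\,|1-2^{2\alpha-1}|\ \ge\ \frac{\theta}{192}(1-\alpha)|1-2\alpha|\ \ge\ \frac{\theta\eta}{576}.
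$$

The last step uses $\max(1-\alpha,|1-2\alpha|)\ge1/3$. Lemma 6 gives $\eta\le576\varepsilon$. For small $\varepsilon_p$, it follows that $\eta\le\min\{0.01,(2-p)/4\}$.

*Step 2: a segment on which competitors are overestimated.* Fix $y\in[3\varepsilon\theta,4\varepsilon\theta]$, with $\varepsilon_p$ small enough that $y\le\theta/80$. Let $M=\lfloor(16y)^{-1/(p-1+\eta)}\rfloor$, so that $M\ge5$. Add a *heavy* segment with

$$
K_H=M,\qquad\nu_H=2yM^{1-s},\qquad\theta_H=0,\qquad\theta'_H=M^{-\eta}/8,\qquad\theta''_H=1/2 .
$$

Its means are valid because $M\theta'_H\ge1/2$. We have $\nu_HM^{p-1}\le1/8$, $\nu_H\theta'_H\le y/4$ and $d_HM^{s-1}=-y$. It is the only segment that contributes to (8), so

$$
D_{\rm KL}(P''\|P')\le6yM^{2\eta-1}=O\big(y^{(p-\eta)/(p-1+\eta)}\big).\tag{9}
$$

*Step 3: matching the statistics.* Suppose first that $s=2\alpha$. Put $z=2^{s-1}$ and $z'=2^{\alpha-1}$, so that $|z-1|\le0.007$ and $z'\in[0.70,0.71]$. Set $d_3=0$ and solve

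$$
d_1+d_2z=y/z,\qquad d_1+d_2z'=yM^{-\alpha}/z'.
$$

Both statistics then match. The solution satisfies $|d_1|,|d_2|\le5y\le\theta/16$ and $d_1+d_2=y/z+d_2(1-z)\ge0.9y$.

Suppose now that $s=\alpha$, so that $2\alpha>p$. Set $d_2=d_3=0$. Add a segment with $G$ actions, $\theta_G=\theta/2$ and $\theta'_G=\theta''_G=\theta/4$. Both statistics match if

$$
d_12^{\alpha-1}+d_GG^{\alpha-1}=y,\qquad d_12^{2\alpha-1}+d_GG^{2\alpha-1}=yM^\alpha .
$$

As $G\to\infty$, the solution has $d_1\to2^\eta y$ and $d_GG^{2\alpha-1}\to y(M^\alpha-2^\alpha)>0$. Thus $\nu_G=4d_G/\theta$ is positive and $\nu_GG^{p-1}\to0$. Fix $G$ large enough that $d_1\in[0.9y,2y]$ and $\nu_GG^{p-1}\le1/8$.

*Step 4: conclusion.* In both cases, the gap is at least $0.9y-y/4>\varepsilon\theta$, and $P(w^p)\le5$. For $w>0$, we have $P(r=1\mid w)\le3\theta/4$. Since $P(w=0)\ge1/2$, we also have $P(r=1\mid w=0)\le3\theta/4+y/2\le\theta$. Hence $P\in\mathcal P(p,\theta)$.

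By Lemma 6, $\beta$ cannot exceed the bound in (9). Its exponent is at least $q-C\varepsilon$, and $\varepsilon^{C\varepsilon}$ is bounded below. Therefore

$$
1/\beta=\Omega\big(\varepsilon^{-q}\theta^{-q+C\varepsilon}\big).
$$

For IPS, $\alpha=1$ and $\eta=0$, which gives $1/\beta=\Omega((\varepsilon\theta)^{-q})$.

**Linear regularizers on all classes.** Repeat Steps 2–4 with $\alpha=1$, a rational $y$, and a rational number in $[\theta/2,\theta]$ as the reward rate, halving $\varepsilon_p$ if needed. All masses are then rational.

Marginalizing out $t$ preserves the weight marginal, the reward marginal and the statistics, and it does not increase the divergence. We obtain a simple $P\in\mathcal P(p,\theta)$ such that, for $\Phi=(wr,w^2r^2)$, we have $\rho_\Phi(P,\beta)>\varepsilon\theta$ unless $\beta=O((\varepsilon\theta)^q)$.

The lower bound of Theorem 2 uses uniform logging, under which `Clip`, `ES` and `IX` are constant multiples of $w$. It therefore applies to all three, for every hyperparameter. ∎
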